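\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bO}{\mathbf{0}}\newcommand{\Db}{\bar{\mathbf{D}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}\newcommand{\Del}{\boldsymbol{\Delta}}
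\newcommand{\Gam}{\boldsymbol{\Gamma}}\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Source Coding with Covariance Distortion Constraints and Fading Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zahedi, {\O}stergaard, Jensen, Naylor and Bech found the rate-distortion function (RDF) of the remote vector Wyner-Ziv problem under a covariance constraint, for i.i.d.\ jointly Gaussian variables. We extend their theorem to side information that is Gaussian only conditionally on a stationary ergodic state known to the decoder alone. We show that one Gaussian test channel attains the RDF in three cases, which in particular cover a decoder that also receives the encoder's observation over a fading Gaussian link. The first is a scalar fading gain of arbitrary distribution, i.i.d.\ or positively dependent in time. The second is a two-valued gain with arbitrary memory. Both hold in every dimension and for every distortion matrix above the remote estimation error. The third is matrix-valued fading with arbitrary memory, under an explicit bound on its spread. The RDF is an optimization over one matrix, which we solve in closed form in special cases. It can strictly exceed the conditional RDF, on which the jointly Gaussian converse relies. For the first case we use instead a positivity property of matrix pencils. Two examples show that the formula can fail if the assumption on the memory or that on the observation model is dropped.
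\end{abstract}

\section{Introduction}

A node in a sensor network often has information of its own about the signal that a neighbor is compressing for it. In a wireless network the quality of this information changes with time. An analog copy of the neighbor's measurement may arrive over a fading link, or a local sensor may work only intermittently. The receiving node can track these changes, while the transmitting node usually knows only their statistics. One description must then serve both the good and the bad instants.

For side information of constant quality, this is the problem of Wyner and Ziv \cite{WZ,Wyner}. In its remote version the encoder observes $\by$, the decoder observes $\bz$, and the decoder estimates a third vector $\bx$. Zahedi \emph{et al.}\ \cite[Theorem~1]{Zahedi} solved the i.i.d.\ jointly Gaussian case under the requirement that the error covariance be at most a given matrix $\bD\succ\Sig_{\bx|\by\bz}$:
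\begin{equation}\label{old}
R(\bD)=\frac12\log\frac{|\Sig_{\bx|\bz}-\Sig_{\bx|\by\bz}|}
{|\min(\bD-\Sig_{\bx|\by\bz},\,\Sig_{\bx|\bz}-\Sig_{\bx|\by\bz})|}.
\end{equation}
Here $\Sig_{\bx|\bz}-\Sig_{\bx|\by\bz}$ is nonsingular, and the minimum is taken entry by entry after the two matrices are jointly diagonalized. In this paper we determine the rate-distortion function (RDF) for three classes of fading side information. Each contains the setting of \eqref{old} as the case of a constant state.

\subsection{Notation}

Matrices and vectors are in bold. Covariances and conditional covariances are written as $\Sig_\by$ and $\Sig_{\by|\bz}$, and the inverse of a covariance is called a precision. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, and monotonicity of matrix functions is meant in this order. We write $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the Euclidean or operator norm, $\by^N$ for $(\by_1,\dots,\by_N)$, and $E[X;F]$ for the expectation of $X$ times the indicator of $F$. Logarithms are natural.

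\subsection{Distortion Constraints}

We use the covariance constraint of \cite{Zahedi},
\begin{equation}\label{constraint}
\frac1N\sum_{i=1}^N E\big[(\bx_i-\hat\bx_i)(\bx_i-\hat\bx_i)^T\big]\preceq\bD,
\end{equation}
where the expectation now includes the fading. A constraint on the mean-squared error, or on the errors of the individual components, is handled by a further minimization over $\bD$. Without fading, the mean-squared error was treated in \cite{DW} for scalars and in \cite{TC} for vectors; see also \cite{GSC} for the structure of the optimal test channels.

\subsection{Motivation}

The lower bound in \eqref{old} is proved by revealing the side information to the encoder, which costs nothing in the jointly Gaussian case. Rebollo-Monedero and Girod \cite{RG} found a wider class of distributions with the same property. Fading side information generally does not have it (Proposition~\ref{loss} below), since an informed encoder would spend more rate on the bad instants. For i.i.d.\ states, Wyner's theorem \cite{Wyner} still expresses the RDF as an infimum over all test channels, but it does not identify the best one. Bounds for such non-Gaussian problems appear in \cite{Zamir,Bassi}.

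The exact results closest to ours concern a state that stays fixed for the whole block, which leads to the Heegard-Berger problem \cite{HB}. Ng, Tian, Goldsmith and Shamai \cite{Ng} minimized the expected distortion of a scalar Gaussian source with such quasistatic fading; see also \cite{EG}. For vector sources with covariance constraints, Xu, Guang, Lu and Chen \cite{Xu} solved successive refinement with degraded side information, and Unal and Wagner \cite{UW} solved several two-decoder problems without degradedness. In these works each decoder sees jointly Gaussian side information throughout the block, and the codes use layers aimed at the different decoders. Here a single decoder meets all the states within one block. To our knowledge, the RDF with ergodic fading of general distribution has not been determined before, even for a scalar source.

We borrow three tools. The first is the variance-drop inequality, which bounds an estimation error after a Gaussian observation is added \cite[Lemma~7]{UW}; its scalar form also appears in the constraints of \cite{Ng}. The other two are the use of the Lagrange multipliers of the Gaussian problem in a converse, and enhancement \cite{WSS,UW,Xu}. The main new ingredient is Lemma~\ref{pencil}. For scalars it reduces to the fact that a certain function changes sign only once. Under a covariance constraint the matrices involved need not commute, and that argument is not available.

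\subsection{Overview of the Paper}

Section~\ref{main} defines the problem, states the matrix inequality, and derives the RDF from matching lower and upper bounds. Section~\ref{apps} recovers \eqref{old}, gives closed forms in special cases, and shows when there is a rate loss. It ends with two examples outside our assumptions in which the formula is false. Section~\ref{concl} concludes. The longer proofs are in the appendices.

\section{Remote Wyner-Ziv Problem with Fading Side Information}\label{main}

Let $\{s_i\}$ be a stationary ergodic sequence of states in a Borel subset $\mathcal S$ of a Euclidean space. Given the states, the triples $(\bx_i,\by_i,\bz_i)\in\mathbb R^{n_x}\times\mathbb R^{n_y}\times\mathbb R^{n_z}$ are independent, zero-mean and jointly Gaussian, with a covariance that is a Borel function of $s_i$. The covariance $\Sig_\by\succ\bO$ does not depend on the state. Thus the encoder's observation is i.i.d.\ and independent of the states.

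We assume that in each state $s$ the covariance of $\by$ given $\bz$ is nonsingular, and denote its inverse by $\bJ_s$. Then $\bJ_s\succeq\Sig_\by^{-1}$. Linear regression in state $s$ gives
\begin{equation}\label{regression}
\bx=\bA_s\by+\bC_s\bz+\bn,
\end{equation}
where $\bn$ is independent of $(\by,\bz)$ given $s$. We assume that $\bA_s$ is bounded and that $\Sig_\bn=E[\bn\bn^T]$, averaged over the state, is finite. This is the error of a decoder that knows $\by$ exactly. Throughout,
\[
\Db=\bD-\Sig_\bn\succ\bO.
\]

The basic example is the following. Take any jointly Gaussian triple $(\bx,\by,\bz_0)$ with $\Sig_{\by|\bz_0}\succ\bO$, and let the decoder also receive $\by$ over a fading link:
\begin{equation}\label{link}
\bz=(\bz_0,\ \bH_s\by+\bg),\qquad \bJ_s=\Sig_{\by|\bz_0}^{-1}+\bH_s^T\bH_s,
\end{equation}
where $\bg$ is independent standard Gaussian noise. In this example $\bA_s$ is constant and $\Sig_\bn=\Sig_{\bx|\by\bz_0}$.

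\begin{definition}
A pair $(R,\bD)$ is achievable if, for some $N$, there are a message $m=m(\by^N)$ taking at most $e^{NR}$ values and an estimate $\hat\bx^N=\hat\bx^N(m,\bz^N,s^N)$ that satisfy \eqref{constraint}. The RDF $R(\bD)$ is the infimum of all $R$ such that $(R,\bD)$ is in the closure of the set of achievable pairs.
\end{definition}

When the state is a nonnegative number we call it a gain and denote it by $t$. We use the following standard notion of positive regression dependence \cite{BY}.

\begin{definition}\label{pd}
The gains $\{t_i\}$ are positively dependent if, for all $i\le N$, the conditional law of $t^N$ given $t_i=t$ can be chosen, concentrated on $\{t_i=t\}$, so that $E[f(t^N)\mid t_i=t]$ is nondecreasing in $t\in\mathcal S$ for every bounded Borel $f$ that is nondecreasing in each coordinate.
\end{definition}

This holds for i.i.d.\ gains, and for i.i.d.\ block fading with a uniformly random block offset. It also holds for a stationary reversible Markov chain with a stochastically increasing kernel: given $t_i$, the past and the future are independent chains, and each can be coupled monotonically in $t_i$. An example is Gauss-Markov Rayleigh fading, where $t_i$ is the squared modulus of a circular complex Gaussian autoregression of order one. There $t_{i+1}$ given $t_i$ is a scaled noncentral chi-squared variable with noncentrality proportional to $t_i$.

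\subsection{An Inequality for Matrix Pencils}

The following lemma says that if a certain matrix function of the gain has a positive semidefinite mean, then so does its restriction to any upper tail.

\begin{lemma}\label{pencil}
Let $t$ be a random variable in a Borel set $\mathcal S\subseteq[0,\infty)$. Let $\bP\succ\bO$ and $\bG\succeq\bO$, and let $\bM_t\succeq\bO$ be bounded and nonincreasing on $\mathcal S$. Put
\[
\bK_t=(\bP+t\bG)^{-1},\qquad \Del_t=\bK_t-\bK_t\bM_t\bK_t,
\]
and suppose that $E[\Del_t]\succeq\bO$. Then:
\begin{enumerate}
\item $E[\Del_t;\,t\in\mathcal I]\succeq\bO$ for every ray $\mathcal I=[c,\infty)$ or $(c,\infty)$.
\item $E[\tr(\Del_t\bV_t)]\ge0$ for every nondecreasing $\bV_t\succeq\bO$ on $\mathcal S$ such that $\tr(\bK_t\bV_t)$ and $\tr(\bK_t\bM_t\bK_t\bV_t)$ are integrable.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:pencil}.
\end{IEEEproof}

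\subsection{Rate Distortion Function}

For $\bB\succeq\bO$, consider the Gaussian test channel
\begin{equation}\label{channel}
\bu=\bB^{1/2}\by+\boldsymbol\nu,
\end{equation}
where $\boldsymbol\nu$ is independent standard Gaussian noise. The covariance of $\by$ given $(\bu,\bz)$ in state $s$, and the rate $I(\by;\bu|\bz,s)$, are
\[
\bK_s=(\bJ_s+\bB)^{-1},\qquad r(\bB)=\frac12E\Big[\log\frac{|\bJ_s+\bB|}{|\bJ_s|}\Big].
\]
Define
\begin{equation}\label{RG}
R_G(\bD)=\min_{\bB\succeq\bO}\ r(\bB)\quad\text{s.t.}\quad
E\big[\bA_s(\bJ_s+\bB)^{-1}\bA_s^T\big]\preceq\Db.
\end{equation}
The objective is concave, so \eqref{RG} is not a convex program as written. Its Karush-Kuhn-Tucker conditions are as follows.

\begin{definition}\label{kktdef}
A feasible $\bB$ in \eqref{RG} is a KKT point if there is $\bM\succeq\bO$ such that, with
\[
\bM_s=\bA_s^T\bM\bA_s,\qquad \Del_s=\bK_s-\bK_s\bM_s\bK_s,\qquad \bPsi=E[\Del_s],
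\]
we have
\begin{equation}\label{kkt}
\bPsi\succeq\bO,\qquad \bPsi\bB=\bO,\qquad E[\tr(\bM_s\bK_s)]=\tr(\bM\Db).
\end{equation}
\end{definition}

\begin{lemma}\label{exist}
The minimum in \eqref{RG} is attained, and every minimizer is a KKT point.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:kkt}.
\end{IEEEproof}

We can now state our main result.

\begin{theorem}\label{thm}
Let $\bD\succ\Sig_\bn$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] The states are positively dependent gains of arbitrary distribution, and
\begin{equation}\label{line}
\bJ_t=\bJ_0+t\bG,\qquad \bA_t=\alpha(t)\bA,
\end{equation}
where $\bJ_0\succ\bO$, $\bG\succeq\bO$, and $\alpha(t)\ge0$ is nonincreasing.
\item[(b)] The states are gains in $\{0,1\}$ with arbitrary stationary ergodic memory, and \eqref{line} holds with the same conditions on $\bJ_0$, $\bG$ and $\alpha$.
\item[(c)] The states are an arbitrary stationary ergodic sequence, $\bA_s=\bA$ is constant, and there are a matrix $\bJ_*$ and $\theta\in[0,1]$ such that
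\begin{equation}\label{spread}
\bO\preceq3(\bJ_*-\bJ_s)\preceq\theta\bJ_*+(1-\theta)\bA^T\Db^{-1}\bA
\quad\text{for all }s.
\end{equation}
\end{itemize}
Then
\[
R(\bD)=R_G(\bD).
\]
Moreover, $R(\bD)=r(\bB)$ for every KKT point $\bB$.
\end{theorem}

\begin{IEEEproof}
Section~\ref{lower} shows that $R(\bD)\ge r(\bB)$ for every KKT point $\bB$, and one exists by Lemma~\ref{exist}. Section~\ref{upper} shows that $R(\bD)\le R_G(\bD)$. Finally, $R_G(\bD)\le r(\bB)$ because $\bB$ is feasible.
\end{IEEEproof}

\emph{Remark:} In cases (a) and (b) the matrices $\bJ_0$, $\bG$, $\bA$ and $\bD$ need not be related in any way, and $\bG$ and $\bA$ may be rank-deficient. These cases cover \eqref{link} with $\bH_t=\sqrt t\,\bH$. In case (c) the states need not be ordered. The choice $\theta=1$ covers every $\bD$ when $\frac23\bJ_*\preceq\bJ_s\preceq\bJ_*$. The choice $\theta=0$ covers every bounded fading matrix $\bH_s$ in \eqref{link} for all sufficiently small $\Db$, provided that $\bA$ has full column rank. In all three cases the RDF depends on the states only through their marginal distribution.

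\subsection{Lower Bound on $R(\bD)$}\label{lower}

Fix a code with message $m$, and a matrix $\bB\succeq\bO$. We study how the same message performs with side information of other qualities.

Let $\mathcal Q=(\bQ_1,\dots,\bQ_N)$ with $\bQ_j\succeq\Sig_\by^{-1}$. Let the pairs $(\by_j,\bw_j)$ be independent and jointly Gaussian, such that $\by_j$ has precision $\bQ_j$ given $\bw_j$. Denote by $\bS_i(\mathcal Q)$ the covariance of $\by_i-E[\by_i|m,\bw^N]$. It does not depend on the choice of $\bw^N$. Indeed, $E[\by_j|\bw_j]$ is a sufficient statistic for $\by_j$, and its joint law with $\by_j$ is determined by $\bQ_j$. Define
\begin{align}
\bT_i(\mathcal Q)&=(\bQ_i+\bB)-(\bQ_i+\bB)\,\bS_i(\mathcal Q)\,(\bQ_i+\bB),\label{T}\\
\bV_i(\mathcal Q)&=\bT_i(\mathcal Q)+\bB+\bB\Sig_\by\bB.\label{V}
\end{align}
The matrix $\bT_i$ vanishes when the code has the same error as the test channel \eqref{channel}. The next lemma is a linearized form of the variance-drop inequality.

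\begin{lemma}\label{mono}
If $\bQ_j\preceq\bQ_j'$ for all $j$, then $\bO\preceq\bV_i(\mathcal Q)\preceq\bV_i(\mathcal Q')$.
\end{lemma}

\begin{IEEEproof}
Put $\Gam_j=\bQ_j'-\bQ_j$, and append to $\bw_j$ the observation
\begin{equation}\label{extra}
\bo_j=\Gam_j^{1/2}\by_j+\bg_j,
\end{equation}
with new independent standard Gaussian noises $\bg_j$. This raises the precision to $\bQ_j'$. Let $\bP=\bQ_i+\bB$, $\bP'=\bP+\Gam_i$ and $\hat\by=E[\by_i|m,\bw^N]$. The estimate $\bP'^{-1}(\bP\hat\by+\Gam_i^{1/2}\bo_i)$ of $\by_i$ has error $\bP'^{-1}(\bP(\by_i-\hat\by)-\Gam_i^{1/2}\bg_i)$. The conditional mean is at least as good, so
\[
\bP'\bS_i(\mathcal Q')\bP'\preceq\bP\bS_i(\mathcal Q)\bP+\Gam_i.
\]
This is the inequality $\bT_i(\mathcal Q)\preceq\bT_i(\mathcal Q')$. It remains to check positivity at the smallest sequence, $\bQ_j=\Sig_\by^{-1}$ for all $j$. There $\bS_i\preceq\Sig_\by$ gives $\bT_i\succeq-\bB-\bB\Sig_\by\bB$.
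\end{IEEEproof}

Both the rate and the distortion of the code can be bounded linearly in the matrices $\bT_i$. At a KKT point, the excess of the rate over $r(\bB)$ is then controlled by $E[\tr(\Del_{s_i}\bV_i)]$. In case (a), Lemmas~\ref{pencil} and~\ref{mono} show that this quantity is nonnegative. In cases (b) and (c) we compare each state sequence with a constant, enhanced one.

\begin{lemma}\label{converse}
Assume (a), (b) or (c), and let $\bB$ be a KKT point with multiplier $\bM$. Then every achievable pair $(R,\bD')$ satisfies
\begin{equation}\label{support}
R\ge r(\bB)+\tfrac12\tr\big(\bM(\bD-\bD')\big).
\end{equation}
In particular, $R(\bD)\ge r(\bB)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\subsection{Upper Bound on $R(\bD)$}\label{upper}

The upper bound uses ordinary quantization and binning, with a single codebook generated from \eqref{channel}. It needs none of the conditions (a)--(c).

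\begin{lemma}\label{achieve}
If $\bB$ is feasible in \eqref{RG}, then $R(\bD)\le r(\bB)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:achieve}.
\end{IEEEproof}

\section{Applications and Special Cases}\label{apps}

\subsection{Side Information without Fading}

A constant state satisfies (a). As $\bB$ varies, $\bK=(\bJ+\bB)^{-1}$ ranges over $\bO\prec\bK\preceq\Sig_{\by|\bz}$. Suppose, as in \eqref{old}, that $\Sig=\bA\Sig_{\by|\bz}\bA^T=\Sig_{\bx|\bz}-\Sig_{\bx|\by\bz}$ is nonsingular. Choose coordinates for $\by$ whose first block is $\bA\by$ and in which $\Sig_{\by|\bz}=\diag(\Sig,\bI)$. The distortion constraint becomes $\bK_{11}\preceq\Db$. By Fischer's inequality, $|\bK|\le|\bK_{11}||\bK_{22}|\le|\bK_{11}|$, with equality for $\bK=\diag(\bK_{11},\bI)$. Hence
\[
R(\bD)=\frac12\log\frac{|\Sig|}{\max\{|\bK_{11}|:\ \bO\prec\bK_{11}\preceq\Sig,\ \bK_{11}\preceq\Db\}}.
\]
The maximum equals $|\min(\Db,\Sig)|$ by \cite[Lemma~2]{Zahedi}, which gives \eqref{old}.

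\subsection{Closed Forms for a Scalar Gain}

Suppose that \eqref{line} holds with $\alpha=1$, $\bA$ invertible and $\bG\succ\bO$. After changing the coordinates of $\by$ and $\bx$, we may take $\bA=\bG=\bI$. For $p>0$ define the strictly decreasing function
\[
\varphi(p)=E\big[(p+t)^{-1}\big],
\]
and apply it to positive-definite matrices through their eigenvalues.

\begin{proposition}\label{closed}
Assume (a) or (b) with $\bA_t=\bG=\bI$. Then
\begin{equation}\label{closedform}
R(\bD)=\frac12E\Big[\log\frac{|\bP+t\bI|}{|\bJ_0+t\bI|}\Big]
\end{equation}
in each of the following cases.
\begin{enumerate}
\item $\bP=\varphi^{-1}(\Db)$ is defined and satisfies $\bP\succeq\bJ_0$. This holds whenever $\Db\preceq\varphi(\|\bJ_0\|)\bI$.
\item $\bJ_0=\diag(j_k)$, $\Db=\diag(d_k)$ and $\bP=\diag(p_k)$, where $p_k=\min\{p\ge j_k:\varphi(p)\le d_k\}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
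We check that $\bB=\bP-\bJ_0$, which is feasible, is a KKT point. Let $\mu(p)=\varphi(p)/E[(p+t)^{-2}]$. In the first case $\bM=\mu(\bP)$ gives $\bPsi=\bO$, and the distortion constraint holds with equality. In the second case let $\bM$ be diagonal, with entry $\mu(p_k)$ if $\varphi(p_k)=d_k$ and entry $0$ otherwise. Then $\bPsi\succeq\bO$ is diagonal, and its $k$th entry is nonzero only when $\varphi(p_k)<d_k$, which forces $p_k=j_k$.
\end{IEEEproof}

For i.i.d., block or Gauss-Markov Rayleigh fading, $t$ is exponential with some mean $\gamma$. Then $\varphi(p)=\gamma^{-1}e^{p/\gamma}\int_{p/\gamma}^\infty e^{-\xi}\xi^{-1}d\xi$, and integration by parts gives $E[\log(p+t)]=\log p+\gamma\varphi(p)$. Thus \eqref{closedform} becomes
\[
R(\bD)=\frac12\log\frac{|\bP|}{|\bJ_0|}-\frac\gamma2\tr\big(\varphi(\bJ_0)-\varphi(\bP)\big).
\]

The factor $\alpha(t)$ in \eqref{line} lets the decoder observe a hidden scalar source directly. Let $x$ have variance $1/j$, let $y$ be $x$ plus independent Gaussian noise of variance $1/\kappa$, and let $z=\sqrt t\,x+g$ with positively dependent gains. This is the scalar sensor model of \cite{DW} with fading. The precision $J_t=(1/\kappa+1/(j+t))^{-1}$ increases with $t$, and $A_t=\kappa/(j+t+\kappa)$ decreases. So (a) holds with $J_t-J_0$ as the gain. For $\varphi(j+\kappa)<D\le\varphi(j)$, put $p=\varphi^{-1}(D)$. The optimal test channel adds precision $p-j$ about $x$. Splitting its rate as $I(x;u|z,t)+I(y;u|x)$ gives
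\[
R(D)=\frac12E\Big[\log\frac{p+t}{j+t}\Big]+\frac12\log\frac{\kappa}{j+\kappa-p}.
\]

\subsection{Rate Loss}

Let $R_c(\bD)$ be the conditional RDF. It is the infimum of $I(\by;\bu|\bz,s)$ over test channels $p(\bu|\by,\bz,s)$ for which the error of $E[\bx|\bu,\bz,s]$ has covariance at most $\bD$. Without fading, $R_c(\bD)=R(\bD)$.

\begin{proposition}\label{loss}
Under the assumptions of Theorem~\ref{thm}, suppose that $\bA_s$ is constant, that $\bJ_s$ is not almost surely constant, and that some minimizer satisfies $\bB\succ\bO$. Then $R_c(\bD)<R(\bD)$.
\end{proposition}

\begin{IEEEproof}
Choose a set $F$ of states on which $\bJ_s$ is bounded and not almost surely constant. On $F$, the matrices $\bJ_s^{-1}-\bK_s$ are uniformly positive definite. Put $\bK_s'=(1-\epsilon)\bK_s+\epsilon E[\bK_s|s\in F]$ on $F$, and $\bK_s'=\bK_s$ elsewhere. For small $\epsilon>0$ we have $\bB_s=\bK_s'^{-1}-\bJ_s\succeq\bO$. Using $\bB_s$ in \eqref{channel} leaves the distortion unchanged, since $E[\bK_s']=E[\bK_s]$. It strictly lowers the rate, since $\log|\cdot|$ is strictly concave.
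\end{IEEEproof}

For instance, $\bB\succ\bO$ in Proposition~\ref{closed} whenever $\Db\prec\varphi(\|\bJ_0\|)\bI$. Theorem~\ref{thm} therefore cannot be proved by revealing the side information to the encoder.

\subsection{Limits of the Formula}

Condition (b) does not extend to three gains. The same example shows that neither positive dependence in (a) nor the bound \eqref{spread} in (c) can simply be omitted.

\begin{proposition}\label{three}
Let $x=y$ be standard Gaussian and $z=\sqrt t\,y+g$. There are an ergodic three-state Markov chain of gains and a distortion $D>0$ for which $R(D)<R_G(D)$.
\end{proposition}

\begin{IEEEproof}
Take the states $0$, $8$ and $L$. With probability $1-\epsilon$ the chain exchanges $0$ and $L$ and leaves $8$ fixed. With probability $\epsilon$ it moves to a uniformly chosen state. The stationary law is uniform, and consecutive disjoint pairs of gains form an ergodic sequence. Apply Lemma~\ref{achieve} to pairs of samples with $\bB=\left(\begin{smallmatrix}b&c\\c&b\end{smallmatrix}\right)$, where $b\ge c\ge0$. As $\epsilon\to0$ and $L\to\infty$, the distortion and the rate per sample tend to $d/3$ and $\frac1{12}\log(\rho/81)$, where
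\[
d=\frac1{1+b}+\frac{9+b}{(9+b)^2-c^2},\qquad \rho=(1+b)^2\big((9+b)^2-c^2\big).
\]
For $(b,c)=(1,0)$ we get $d=0.6$ and $\rho=400$. For $(b,c)=(1.005,1)$ we get $d<0.5998$ and $\rho<399$. So for small $\epsilon>0$ and large $L$ the second choice has strictly smaller rate and distortion. Let $D$ be the distortion of the first choice. Its rate is $R_G(D)$, because for a scalar test channel the rate increases and the distortion strictly decreases with $B$.
\end{IEEEproof}

The monotonicity of $\alpha$ cannot be omitted either. It fails when good side information makes the encoder's observation more useful, as when the decoder intermittently observes an interferer.

\begin{proposition}\label{interf}
Let $x$ and $v$ be independent zero-mean Gaussian variables with variances $1$ and $\sigma^2\ge5$. Let $y=x+v$ and $z=tv$, with $t$ i.i.d.\ and uniform on $\{0,1\}$. Then
\[
R(3/4)\le\log8,\qquad R_G(3/4)\ge\tfrac14\log(\sigma^2/2).
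\]
\end{proposition}

\begin{IEEEproof}
Here $J_0=A_0=1/(1+\sigma^2)$, $J_1=A_1=1$, and $\bar D=\frac14+\frac1{2(1+\sigma^2)}\le\frac13$. Feasibility requires $\frac1{2(1+B)}\le\frac13$, so $B\ge\frac12$. The state $t=0$ alone then contributes at least $\frac14\log(\sigma^2/2)$ to $r(B)$.

For the upper bound, round $y$ to the nearest integer $q$ and send $q$ modulo $8$. If $t=0$, output $\hat x=0$, with mean-squared error $1$. If $t=1$, let $\hat q$ be the integer with the received residue that is nearest to $z$, and output $\hat x=\hat q-z$. The error is $y-\hat q$. When $|x|<3.5$ we have $\hat q=q$, and its magnitude is at most $\frac12$. Otherwise it is at most $2|x|+\frac12\le\sqrt5\,|x|$. The mean-squared error in this state is therefore at most $\frac14+5E[x^{10}]/3.5^8<\frac12$, since $E[x^{10}]=945$.
\end{IEEEproof}

\section{Conclusions and Discussion}\label{concl}

We extended the covariance-constrained remote Wyner-Ziv theorem of \cite{Zahedi} to three classes of fading side information. In each class one Gaussian test channel is optimal, every KKT point of \eqref{RG} is a global minimizer, and the memory of the fading does not affect the RDF. Propositions~\ref{three} and~\ref{interf} show that the formula does not hold for all conditionally Gaussian models, and that it can exceed the RDF by an arbitrarily large amount.

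Our conditions are sufficient, and we do not claim that they are necessary or that the constant $3$ in \eqref{spread} is the best possible. The theorem does not cover general unbounded matrix-valued fading, such as a matrix $\bH_s$ with i.i.d.\ Gaussian entries. It also keeps the assumption that the encoder's observation is i.i.d.\ Gaussian.

\appendices

\section{Proof of Lemma \ref{pencil}}\label{app:pencil}

Choose an invertible $\bC$ such that $\bC^T\bP\bC=\bI$ and $\bC^T\bG\bC$ is diagonal. Replacing $\bP$, $\bG$ and $\bM_t$ by their images under $\bC^T(\cdot)\bC$ replaces $\Del_t$ by $\bC^{-1}\Del_t\bC^{-T}$. For the first claim we may thus assume that $\bP=\bI$ and that $\bG$ is diagonal.

Count the empty set as a ray, and write $\bPsi(\mathcal I)=E[\Del_t;\,t\in\mathcal I]$. Every sequence of rays in $[0,\infty)$ has a monotone subsequence, whose indicators converge to the indicator of a ray. Since $\Del_t$ is bounded, the matrices $\bPsi(\mathcal I)$ form a compact set. Choose a ray $\mathcal I$ that minimizes the least eigenvalue of $\bPsi(\mathcal I)$, and suppose for a contradiction that
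\[
\bPsi(\mathcal I)\bv=-\eta\bv,\qquad\|\bv\|=1,\qquad\eta>0,
\]
where $-\eta$ is that eigenvalue. Put $\delta_t=\bv^T\Del_t\bv$. By the choice of $\mathcal I$,
\begin{equation}\label{partial}
E[\delta_t;\,t\in\mathcal I\setminus\mathcal I']=-\eta-\bv^T\bPsi(\mathcal I')\bv\le0
\quad\text{for every ray }\mathcal I'\subseteq\mathcal I.
\end{equation}
Also $E[\delta_t]\ge0>E[\delta_t;\,t\in\mathcal I]$, so there is $\tau\in\mathcal S\setminus\mathcal I$ with $\delta_\tau>0$. Every $t\in\mathcal I$ satisfies $t>\tau$.

We test the eigenvalue equation against $\bq=\bG\bK_\tau\bv$. The matrix $\bK_\tau\bG$ is diagonal with nonnegative entries, so
\begin{equation}\label{negative}
E[\bq^T\Del_t\bv;\,t\in\mathcal I]=-\eta\,\bv^T\bK_\tau\bG\bv\le0.
\end{equation}
On the other hand, the resolvent identity gives $(t-\tau)\bK_t\bq=(\bK_\tau-\bK_t)\bv$. For $t\in\mathcal I\cap\mathcal S$ put $\ba=\bK_\tau\bv$ and $\bb=\bK_t\bv$. Since $\bO\preceq\bM_t\preceq\bM_\tau$, we have $2\ba^T\bM_t\bb\le\ba^T\bM_\tau\ba+\bb^T\bM_t\bb$. Hence
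\begin{align}
(t-\tau)\,\bq^T\Del_t\bv&=\bv^T(\ba-\bb)-\ba^T\bM_t\bb+\bb^T\bM_t\bb\nonumber\\
&\ge\bv^T(\ba-\bb)-\tfrac12\ba^T\bM_\tau\ba+\tfrac12\bb^T\bM_t\bb\nonumber\\
&=\tfrac12\bv^T(\bK_\tau-\bK_t)\bv+\tfrac12(\delta_\tau-\delta_t)\nonumber\\
&\ge\tfrac12(\delta_\tau-\delta_t).\label{key}
\end{align}
For $k\ge1$ let $\omega_k(t)=\min\{k,1/(t-\tau)\}$ on $\mathcal I$. This function is positive and nonincreasing, so its superlevel sets have the form $\mathcal I\setminus\mathcal I'$. Integrating \eqref{partial} over the levels gives $E[\omega_k(t)\delta_t;\,t\in\mathcal I]\le0$. Multiplying \eqref{key} by $\omega_k(t)$ and averaging, we obtain
\[
E\big[(t-\tau)\omega_k(t)\,\bq^T\Del_t\bv;\,t\in\mathcal I\big]
\ge\tfrac12\delta_\tau E[\omega_1(t);\,t\in\mathcal I]>0.
\]
The last inequality holds because $\mathcal I$ has positive probability. As $k\to\infty$, the factor $(t-\tau)\omega_k(t)$ increases to $1$. Dominated convergence then contradicts \eqref{negative}, which proves the first claim.

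For the second claim, fix $\epsilon>0$ and let $\mathcal I_k=\{t\in\mathcal S:\tr\bV_t\ge k\epsilon\}$ for $k\ge0$. Each $\mathcal I_k$ is the intersection of $\mathcal S$ with a ray. For nonempty $\mathcal I_k$, let $\bW_k$ be the infimum of the totally ordered family $\{\bV_t:t\in\mathcal I_k\}$, and put $\bW_{-1}=\bO$. Then $\bW_k\succeq\bW_{k-1}$. The function
\[
\bV_t^\epsilon=\sum_k(\bW_k-\bW_{k-1})\,1\{t\in\mathcal I_k\}
\]
satisfies $\bV_t-\bV_t^\epsilon\succeq\bO$ and $\tr(\bV_t-\bV_t^\epsilon)\le\epsilon$. By the first claim, $E[\tr(\Del_t\bV_t^\epsilon)]\ge0$. Here the sum and the expectation may be exchanged by Tonelli's theorem, applied to the two terms of $\Del_t$ separately. Since $\Del_t$ is bounded, letting $\epsilon\to0$ completes the proof.

\section{Proof of Lemma \ref{exist}}\label{app:kkt}

Since $\bJ_s\succeq\Sig_\by^{-1}$ and $\bA_s$ is bounded, the objective and the constraint in \eqref{RG} are continuously differentiable near the positive semidefinite cone, and may be differentiated under the expectation. The matrix $\bB=b\bI$ is feasible for large $b$. Also $r(\bB)\ge\frac12E[\log(1+\|\bB\|/\|\bJ_s\|)]$, which tends to infinity with $\|\bB\|$. So the minimum is attained.

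We use the following form of the multiplier rule \cite[Ch.~3]{BS}. At a local minimum of a continuously differentiable program with semidefinite constraints, positive semidefinite multipliers satisfying stationarity and complementary slackness exist, provided that some direction makes all the linearized constraints strictly positive definite. Take the direction $\bI$. Then $\bB+\bI\succ\bO$, and the linearized distortion constraint is
\[
\big(\Db-E[\bA_s\bK_s\bA_s^T]\big)+E[\bA_s\bK_s^2\bA_s^T].
\]
Both terms are positive semidefinite. If the quadratic form of the second vanishes at $\bv\ne\bO$, then $\bA_s^T\bv=\bO$ almost surely, and the form of the first equals $\bv^T\Db\bv>0$. So the sum is positive definite, and multipliers $\bM$ and $\bPsi$ exist for the Lagrangian
\[
2r(\bB)+\tr\big(\bM(E[\bA_s\bK_s\bA_s^T]-\Db)\big)-\tr(\bPsi\bB).
\]
Its gradient vanishes exactly when $\bPsi=E[\Del_s]$. Complementary slackness gives the rest of \eqref{kkt}.

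\section{Proof of Lemma \ref{converse}}\label{app:converse}

Fix a code that achieves $(R,\bD')$. Write $\bS_i$, $\bT_i$ and $\bV_i$ for the matrices of Section~\ref{lower} at $\mathcal Q=(\bJ_{s_1},\dots,\bJ_{s_N})$. They are functions of $s^N$, and $\bS_i$ is the error covariance of $E[\by_i|m,\bz^N,s^N]$ given $s^N$. We abbreviate $\frac1N\sum_iE[\,\cdot\,]$ by $\langle\,\cdot\,\rangle$, and write $s$ for $s_i$ in any expression indexed by $i$. By \eqref{T},
\begin{equation}\label{ST}
\bS_i=\bK_s-\bK_s\bT_i\bK_s.
\end{equation}
Since $\bO\preceq\bS_i\preceq\bJ_s^{-1}\preceq\Sig_\by$, both $\tr(\bK_s\bT_i)=n_y-\tr((\bJ_s+\bB)\bS_i)$ and $\bK_s\bT_i\bK_s$ are bounded. This justifies the expectations below.

\emph{Distortion.} Given $s^N$, the noise $\bn_i$ in \eqref{regression} is independent of $(\by^N,\bz^N)$. Hence \eqref{constraint} implies $\langle\bA_s\bS_i\bA_s^T\rangle\preceq\bD'-\Sig_\bn$. Taking the trace against $\bM$, and using \eqref{ST} and the last condition in \eqref{kkt}, gives
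\begin{equation}\label{dist}
\big\langle\tr(\bK_s\bM_s\bK_s\bT_i)\big\rangle\ge\tr\big(\bM(\bD-\bD')\big).
\end{equation}
From $\bPsi\bB=\bO$ we also have
\begin{equation}\label{shift}
E\big[\tr\big(\Del_s(\bB+\bB\Sig_\by\bB)\big)\big]=0.
\end{equation}

\emph{Case (a).} Fix the state sequence. Then
\begin{equation}\label{rate}
NR\ge I(\by^N;m|\bz^N)=\frac12\sum_i\log|2\pi e\bJ_{s}^{-1}|-h(\by^N|m,\bz^N).
\end{equation}
The Gaussian entropy bound gives $h(\by^N|m,\bz^N)\le\frac12\sum_i\log|2\pi e\bS_i|$. By concavity and \eqref{ST},
\begin{equation}\label{tangent}
\log|\bS_i|\le\log|\bK_s|-\tr(\bK_s\bT_i).
\end{equation}
Averaging over the states yields $2R\ge2r(\bB)+\langle\tr(\bK_s\bT_i)\rangle$. With \eqref{dist} and \eqref{shift}, this becomes
\[
2R\ge2r(\bB)+\tr\big(\bM(\bD-\bD')\big)+\big\langle\tr(\Del_s\bV_i)\big\rangle.
\]
By Lemma~\ref{mono}, $\bV_i$ is positive semidefinite and nondecreasing in each of $t_1,\dots,t_N$. The matrix $\bar\bV_t=E[\bV_i|t_i=t]$ is finite, because $\bT_i\preceq\bJ_{t_i}+\bB$. It is nondecreasing in $t$, by Definition~\ref{pd} applied to truncations of the quadratic forms of $\bV_i$. Moreover, $\bK_t=(\bJ_0+\bB+t\bG)^{-1}$, the matrix $\bM_t=\alpha(t)^2\bA^T\bM\bA$ is bounded and nonincreasing, and $E[\Del_t]=\bPsi\succeq\bO$. Lemma~\ref{pencil} now gives
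\[
E[\tr(\Del_{t_i}\bV_i)]=E[\tr(\Del_t\bar\bV_t)]\ge0,
\]
which proves \eqref{support}.

\emph{Cases (b) and (c).} In case (b) put $\bJ_*=\bJ_1$. In both cases let $\bK_*=(\bJ_*+\bB)^{-1}$, so that $\bK_*\preceq\bK_s$. We first construct matrices $\bPsi_s$ such that
\begin{equation}\label{split}
\bPsi_s\succeq\bO,\qquad E[\bPsi_s]=\bPsi,\qquad\bPsi_s+\bK_*\succeq\Del_s.
\end{equation}
Let $\bM_*=\bM_1$ in case (b) and $\bM_*=\bA^T\bM\bA$ in case (c). Then $\bM_*\preceq\bM_s$ for all $s$. With $\bar\bK=E[\bK_s]$, the condition $\bPsi\succeq\bO$ gives
\[
\bar\bK\bM_*\bar\bK\preceq E[\bK_s\bM_*\bK_s]\preceq E[\bK_s\bM_s\bK_s]\preceq\bar\bK.
\]
Therefore
\begin{equation}\label{Mbound}
\bM_*\preceq\bar\bK^{-1}\preceq\bK_*^{-1}.
\end{equation}

In case (b), let $\pi_0$ and $\pi_1$ be the probabilities of the two states. We may assume that both are positive, since otherwise (a) applies. By \eqref{Mbound}, $\bO\preceq\Del_1\preceq\bK_*$. So \eqref{split} holds with $\bPsi_1=\bO$ and $\bPsi_0=\bPsi/\pi_0=\Del_0+(\pi_1/\pi_0)\Del_1$.

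In case (c), feasibility gives $\bA\bK_*\bA^T\preceq\Db$. By a Schur complement, this is equivalent to $\bA^T\Db^{-1}\bA\preceq\bJ_*+\bB$. Hence \eqref{spread} implies $3(\bJ_*-\bJ_s)\preceq\bJ_*+\bB$, that is, $\bK_s\preceq\frac32\bK_*$. To verify \eqref{split}, apply a congruence that makes $\bK_*=\bI$. Then $\bI\preceq\bK_s\preceq\frac32\bI$ and $\bO\preceq\bM_*\preceq\bI$. For a unit vector $\bv$ and two states $s,s'$, put $\ba=\bK_s\bv$ and $\bb=\bK_{s'}\bv$. Then
\begin{align*}
\bv^T(\Del_s-\Del_{s'})\bv&=(\ba-\bb)^T\big(\bv-\bM_*(\ba+\bb)\big)\\
&\le\|\ba-\bb\|\big(\|(\bI-2\bM_*)\bv\|+\|\ba-\bv\|+\|\bb-\bv\|\big)\\
&\le\tfrac12\big(1+\tfrac12+\tfrac12\big)=1.
\end{align*}
Averaging over $s'$ gives $\Del_s-\bPsi\preceq\bK_*$. So \eqref{split} holds with $\bPsi_s=\bPsi$.

We now bound the entropy in \eqref{rate} in two steps. Fix the state sequence, and add the observations \eqref{extra} with $\Gam_i=\bJ_*-\bJ_{s_i}$. Write $\bS_i^*$, $\bT_i^*$ and $\bV_i^*$ for the matrices at $\mathcal Q=(\bJ_*,\dots,\bJ_*)$. These do not depend on the states. We have
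\begin{align*}
h(\by^N|m,\bz^N)&=I(\by^N;\bo^N|m,\bz^N)+h(\by^N|m,\bz^N,\bo^N)\\
&\le\frac12\sum_i\Big(\log\big|\bI+\Gam_i^{1/2}\bS_i\Gam_i^{1/2}\big|+\log|2\pi e\bS_i^*|\Big).
\end{align*}
The first logarithm is concave in $\bS_i$. At $\bS_i=\bK_s$ its value is $\log(|\bK_s|/|\bK_*|)$, and by the matrix inversion lemma its gradient is $\bK_s^{-1}(\bK_s-\bK_*)\bK_s^{-1}$. Use this tangent for the first logarithm, and the analogue of \eqref{tangent} at $\bK_*$ for the second. Substituting in \eqref{rate} and averaging gives
\[
2R\ge2r(\bB)+\big\langle\tr\big((\bK_s-\bK_*)\bT_i\big)+\tr(\bK_*\bT_i^*)\big\rangle.
\]
By \eqref{dist} and \eqref{shift}, the quantity $2R-2r(\bB)-\tr(\bM(\bD-\bD'))$ is then at least
\begin{align*}
&\big\langle\tr\big((\Del_s-\bK_*)\bV_i\big)+\tr(\bK_*\bV_i^*)\big\rangle\\
&\quad=\big\langle\tr\big((\bPsi_s+\bK_*-\Del_s)(\bV_i^*-\bV_i)\big)\big\rangle
+\big\langle\tr(\bPsi_s\bV_i)\big\rangle
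+\big\langle\tr\big((\Del_s-\bPsi_s)\bV_i^*\big)\big\rangle.
\end{align*}
The first two terms are nonnegative by \eqref{split} and Lemma~\ref{mono}. The third vanishes, because $\bV_i^*$ is deterministic and $E[\Del_s]=E[\bPsi_s]$. This proves \eqref{support}.

In all three cases \eqref{support} extends to the closure of the set of achievable pairs. Setting $\bD'=\bD$ gives $R(\bD)\ge r(\bB)$.

\section{Proof of Lemma \ref{achieve}}\label{app:achieve}

We use the likelihood encoder of \cite{SCP}. Let $\bu$ be as in \eqref{channel}, and put $I_1=I(\by;\bu)<\infty$ and $I_2=I(\bu;\bz,s)$. Then $I_1-I_2=r(\bB)$. Fix $\epsilon>0$. Draw $\lceil e^{N(I_1+\epsilon)}\rceil$ codewords $\bu^N(\ell)$ with i.i.d.\ entries from $p(\bu)$, and assign each one independently and uniformly to one of $\lceil e^{N(r(\bB)+3\epsilon)}\rceil$ bins. The encoder chooses $\ell$ with probability proportional to $\prod_ip(\by_i|\bu_i(\ell))$ and sends its bin. The decoder looks for a unique codeword in that bin with
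\begin{equation}\label{test}
\sum_i\log\frac{p(\bu_i|\bz_i,s_i)}{p(\bu_i)}>N(I_2-\epsilon).
\end{equation}
It computes $\hat\by_i$ by evaluating the single-letter conditional mean $E[\by|\bu,\bz,s]$ at $(\bu_i,\bz_i,s_i)$. If there is no unique such codeword, or if $\frac1N\sum_i\|\hat\by_i\|^2>\tr\Sig_\by+1$, it sets $\hat\by^N=\bO$. Its output is $\hat\bx_i=\bA_{s_i}\hat\by_i+\bC_{s_i}\bz_i$.

The soft-covering lemma \cite[Sec.~VII]{Cuff} states that, for a random codebook of rate above $I_1$, the output of the memoryless channel $p(\by|\bu)$ driven by a uniformly chosen codeword approaches the law of $\by^N$ in expected total variation. Up to a vanishing error in total variation, we may therefore assume that $\ell$ is uniform and that $\by^N$ is generated from $\bu^N(\ell)$.

Under this law, $(s_i,\by_i,\bz_i,\bu_i(\ell))$ is a segment of a stationary ergodic sequence, since it is a function of the states and of independent i.i.d.\ noise. By the ergodic theorem, the correct codeword satisfies \eqref{test} with probability tending to one. Any other codeword is independent of $(\bz^N,s^N)$, so by Markov's inequality it satisfies \eqref{test} with probability at most $e^{-N(I_2-\epsilon)}$. The probability that a wrong codeword in the bin passes is thus at most $2e^{-N\epsilon}$. Applying the ergodic theorem again, with probability tending to one the decoder does not reset $\hat\by^N$, and
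\begin{equation}\label{empirical}
\frac1N\sum_i\bA_{s_i}(\by_i-\hat\by_i)(\by_i-\hat\by_i)^T\bA_{s_i}^T\preceq\Db+\epsilon\bI.
\end{equation}

For each $N$, fix the codebook, the bins and the encoder's randomness so that the probability that \eqref{empirical} fails still tends to zero. For these deterministic codes, the trace of the left side of \eqref{empirical} is at most a constant times $1+\frac1N\sum_i\|\by_i\|^2$, which has a bounded second moment. By the Cauchy-Schwarz inequality, the expectation of that left side is at most $\Db+2\epsilon\bI$ for large $N$. By \eqref{regression}, the error covariance of $\hat\bx^N$ is then at most $\bD+2\epsilon\bI$. Letting $\epsilon\to0$ completes the proof.

\end{document}
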